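# Attention-based PCA is exact at every prompt length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rank-one softmax attention layer trained to reconstruct Gaussian tokens. Maulen-Soto and Boyer (2026) proved that gradient flow on the population risk converges when the prompt is sufficiently long, and that the direction of its limit approaches the leading eigenvector of the covariance as the prompt length tends to infinity.

We show that long prompts are unnecessary and that the error in direction is zero. For every prompt length $L\ge2$, every positive definite covariance and almost every initialization, the flow converges to an exact leading eigenvector. Every local minimizer of the risk is such an eigenvector. On an explicit ellipsoid of initializations, we also identify the exceptional set and the exact rate of alignment.

The proof makes no comparison with the infinite-prompt model. It rests on differential inequalities between two scalar functions, valid for all $L$.

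## 1 Introduction

The softmax normalization is a main obstacle to analyzing how attention layers (Vaswani et al., 2017) are trained. A successful way around it is to let the prompt length $L$ grow. On Gaussian tokens the layer then becomes linear (Castin et al., 2025), and concentration arguments carry information back to long finite prompts (Boursier and Boyer, 2025). Goel et al. (2026) and Gabet et al. (2026) also study training through this limit.

Maulen-Soto and Boyer (2026), whose work is the closest to ours, used this strategy to connect attention with principal component analysis (PCA). They train a rank-one head to reconstruct tokens drawn from $\mathcal N(0,\Sigma)$. Their finite-prompt result (Propositions 8 and 9) requires $L$ to exceed an unspecified threshold, which depends on $\Sigma$ and on the size of the initialization. It gives alignment with the principal eigenvector only as $L\to\infty$.

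The underlying concentration rates are now well understood (Bohbot et al., 2025; Yang, 2026). At the infinite-prompt optimum, the mean squared difference between the finite- and infinite-prompt outputs is $L^{-(\sqrt5-1)/2+o(1)}$ (Yang, 2026, Theorem 2). Such estimates cannot give exact recovery, and they say nothing about short prompts. Other links between attention and spectral methods concern multi-layer or looped architectures (He et al., 2025; Wu et al., 2026), or a learned query with a diverging number of tokens (Truong, 2026).

**Contributions.** We keep the model, the risk and the gradient flow of Maulen-Soto and Boyer, and work at fixed $L$.

- **Exact recovery from two tokens on.** For every $L\ge2$ and almost every initialization in $\mathbb R^d$, the flow converges to a leading eigenvector of $\Sigma$ (Theorem 1). No relation is required between $L$, the dimension, the spectrum and the initialization.
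- **A global landscape result.** On the whole parameter space, each critical point that is not a leading eigenvector has a direction of negative curvature (Proposition 3). The spectrum need not be simple.
- **Rates and further components.** On an explicit ellipsoid, we determine which eigenvalue each initialization selects and how fast the other coordinates decay.

Reducing a Gaussian attention risk to a few order parameters is a familiar step (Cui et al., 2024; Duranthon et al., 2025). The new work lies in controlling the reduced risk for all $L$. For this we borrow the Laplace representation of Gibbs weights used for the random energy model (Derrida, 1981; Derrida and Mottishaw, 2015), and classical sign-change arguments (Karlin and Novikoff, 1963).

**Organization.** Section 2 presents the model and the results on training. Section 3 describes the trained encoding. Appendix A derives these results from the scalar inequalities of Proposition 2, which are proved in Appendix B.

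## 2 Training a softmax attention layer on finite prompts

### 2.1 Rank-one attention: model and exact form of the risk

**Setting.** Fix $d\ge2$, $L\ge2$ and $\lambda>0$. Let $\Sigma$ be positive definite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, orthonormal eigenvectors $u_1,\dots,u_d$ and trace $\tau$. A *leading eigenvector* is a nonzero element of $\ker(\Sigma-\sigma_1I)$.

For independent tokens $X_1,\dots,X_L\sim\mathcal N(0,\Sigma)$ and $\mu\in\mathbb R^d$, put
$$
p_k=\frac{\exp(\lambda X_1^\top\mu\mu^\top X_k)}{\sum_{j=1}^L\exp(\lambda X_1^\top\mu\mu^\top X_j)},\qquad
T_L^\mu=\sum_{k=1}^Lp_kX_k,\qquad
\mathcal R_L(\mu)=\mathbb E\|X_1-T_L^\mu\|^2 .
$$
The risk is smooth, since all derivatives of the softmax are bounded. Training follows
$$
\dot\mu(t)=-\nabla\mathcal R_L(\mu(t)),\qquad\mu(0)=\mu_0.\tag{GF}
$$

**Scale and direction.** For $\mu\ne0$, define
$$
w=\sqrt\lambda\,\Sigma^{1/2}\mu,\qquad\theta=\|w\|^2=\lambda\mu^\top\Sigma\mu,\qquad q=\frac{w^\top\Sigma w}{\|w\|^2}\in[\sigma_d,\sigma_1].
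$$
The variables $Z_k=\mu^\top X_k/\sqrt{\mu^\top\Sigma\mu}$ are independent standard Gaussians, and $p_k\propto e^{\theta Z_1Z_k}$. With $e_1$ the first basis vector of $\mathbb R^L$, set
$$
F(\theta)=\mathbb E\big[((p-e_1)^\top Z)^2\big],\qquad G(\theta)=\mathbb E\|p-e_1\|^2,\qquad H=G-F .
$$
These functions depend on $L$ but not on $\Sigma$, $d$ or $\lambda$.

**Proposition 1 (Exact form of the risk).** *For $\mu\neq0$,*
$$
\mathcal R_L(\mu)=qF(\theta)+(\tau-q)G(\theta)=\tau G(\theta)-qH(\theta).\tag{1}
$$

At a fixed scale, the risk therefore favors $u_1$ if $H(\theta)>0$, and it favors $u_d$ if $H(\theta)<0$. Both cases occur. Indeed, $\mathcal R_L\to\tau-q\theta(2-\theta)$ as $L\to\infty$ (Maulen-Soto and Boyer, 2026, equation (4) and Proposition 4), so $H(\theta)\to\theta(2-\theta)$. Moreover, $\mathcal R_L$ is bounded for finite $L$, so coercivity cannot be used to confine the flow. The next result deals with both difficulties.

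**Proposition 2 (Scalar inequalities).** *For every $L\ge2$:*

1. *$H(\theta)>0$ for $0<\theta\le2$.*
2. *If $\theta>0$ and $H(\theta)\le0$, then $G'(\theta)>0$ and $F'(\theta)+G'(\theta)>0$.*
3. *For each $a>0$, both $G'(\theta)$ and $F'(\theta)+aG'(\theta)$ are positive for all sufficiently large $\theta$.*

By the limit above, the constant $2$ in the first assertion is the largest one valid for all $L$.

### 2.2 Optimization analysis at any prompt length

**Proposition 3 (Landscape of $\mathcal R_L$).** *Let $L\ge2$. At every critical point of $\mathcal R_L$ that is not a leading eigenvector, the Hessian has a negative eigenvalue. The risk attains its infimum, and all its local minimizers are leading eigenvectors.*

We now state the main result.

**Theorem 1 (Exact PCA at every prompt length).** *Let $L\ge2$. For every $\mu_0\in\mathbb R^d$, the solution of (GF) exists for all $t\ge0$ and converges to a critical point $\mu^\star$.*

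1. *For Lebesgue-almost every $\mu_0\in\mathbb R^d$,*
$$
\mu^\star\ne0\qquad\text{and}\qquad\Sigma\mu^\star=\sigma_1\mu^\star .
$$
*In particular, $\mu^\star/\|\mu^\star\|=\pm u_1$ if $\sigma_1>\sigma_2$.*

2. *Suppose that $0<\lambda\mu_0^\top\Sigma\mu_0\le2$, and let $k$ be the first index with $u_k^\top\mu_0\ne0$. Then $\mu^\star$ is an eigenvector for $\sigma_k$, and its scale $\theta_\star$ satisfies $H(\theta_\star)>0$. For every $j$ with $u_j^\top\mu_0\ne0$,*
$$
\lim_{t\to\infty}\frac1t\log|u_j^\top\mu(t)|=-2\lambda\,\frac{H(\theta_\star)}{\theta_\star}\,\sigma_j(\sigma_k-\sigma_j).\tag{2}
$$

For infinite prompts one has $\theta_\star=H(\theta_\star)=1$, and the slowest exponent in (2) with $k=1$ is the rate in Proposition 3 of Maulen-Soto and Boyer. A finite prompt multiplies all the exponents by one common factor.

**Remark 1 (Further components).** Suppose the spectrum is simple. An initialization in the ellipsoid that is orthogonal to $u_1,\dots,u_{k-1}$, but not to $u_k$, yields a multiple of $u_k$. All principal components can thus be learned exactly, one after another, for each $L\ge2$. This extends the infinite-prompt procedure in Remark 1 of Maulen-Soto and Boyer.

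**Remark 2 (The norm of the limit).** For $L=2$, both $F'$ and $G'$ have the sign of $\theta-2$ (see the end of Appendix B.3). If $\sigma_1>\sigma_2$, almost every trajectory then converges to one of the global minimizers $\pm\sqrt{2/(\lambda\sigma_1)}\,u_1$. Their norm is $\sqrt2$ times the infinite-prompt value. For general $L$ we do not prove that the critical scale along $u_1$ is unique, so Theorem 1 identifies the direction of the limit without asserting that its norm is optimal.

### 2.3 A finite-prompt version of Oja's flow

Write $\Lambda=qF'(\theta)+(\tau-q)G'(\theta)$. Differentiating (1) gives
$$
\nabla_w\mathcal R_L=2\Lambda w-\frac{2H(\theta)}\theta(\Sigma w-qw),\tag{3}
$$
and the two terms are orthogonal. Since $\dot w=-\lambda\Sigma\nabla_w\mathcal R_L$, the flow reads
$$
\dot w=2\lambda\Sigma\Big[\frac{H(\theta)}\theta(\Sigma w-qw)-\Lambda w\Big].\tag{4}
$$
On the unit sphere, $\Sigma w-qw$ is the vector field of Oja (1982). The relation with Oja's flow that Maulen-Soto and Boyer found for infinite prompts therefore holds for every $L$. Only the two scalar coefficients depend on the prompt length.

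## 3 Distribution of the trained encoding

The learned direction carries no sampling error, but the output of the layer does.

**Proposition 4 (Finite-prompt encoding).** *Let $\mu$ be a positive multiple of $u_1$. Conditionally on $Z_1,\dots,Z_L$,*
$$
T_L^\mu\sim\mathcal N\Big(\sqrt{\sigma_1}\,(p^\top Z)\,u_1,\ \|p\|^2(\Sigma-\sigma_1u_1u_1^\top)\Big).
$$

Since $T_L^\mu=T_L^{-\mu}$, this describes the trained layer for almost every initialization when $\sigma_1>\sigma_2$. Its attention weights depend on the tokens only through their first principal components. The remaining coordinates enter the output as centered noise.

# Appendix

## A Proofs

### A.1 Proof of Propositions 1 and 4

Let $\xi=\Sigma\mu/\sqrt{\mu^\top\Sigma\mu}$, so that $\|\xi\|^2=q$. We can write $X_k=Z_k\xi+X_k^\perp$, where the $X_k^\perp\sim\mathcal N(0,\Sigma-\xi\xi^\top)$ are independent of each other and of $Z$.

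The weights depend only on $Z$. Given $Z$, the error $T_L^\mu-X_1$ is therefore Gaussian with mean $((p-e_1)^\top Z)\xi$ and covariance $\|p-e_1\|^2(\Sigma-\xi\xi^\top)$. This proves (1). The same decomposition of $T_L^\mu$, with $\xi=\sqrt{\sigma_1}u_1$, proves Proposition 4. ∎

### A.2 Proof of Proposition 3

**Small and large scales.** At $\theta=0$ the weights are uniform. Direct computation gives $F(0)=G(0)=1-1/L$ and $G'(0)=-2(L-1)/L^2$. By Proposition 2(1), $F'(0)\le G'(0)<0$. Together with Proposition 2(3) for $a=\tau/\sigma_1-1$, this shows that, uniformly in $q\in[\sigma_d,\sigma_1]$,
$$
\Lambda<0\ \text{ for small }\theta,\qquad\Lambda>0\ \text{ for large }\theta.\tag{5}
$$
As $\Lambda$ is the derivative of the risk in $\theta$ along a ray, the infimum is attained. Also $\mathcal R_L(\mu)\le\mathcal R_L(0)+\tau G'(0)\theta+O(\theta^2)$, so the Hessian at the origin is negative definite.

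Now let $w\ne0$ be critical. By (3), $\Lambda=0$ and $H(\theta)(\Sigma w-qw)=0$. Note that $w$ and $\mu$ belong to the same eigenspaces.

**Eigenvectors with $q<\sigma_1$.** Here $2q\le\tau$. If $H(\theta)\le0$, Proposition 2(2) would give
$$
\Lambda=q(F'+G')+(\tau-2q)G'>0 .
$$
Hence $H(\theta)>0$. Along the curve $y\mapsto w\cos y+\sqrt\theta\,u_1\sin y$, the second derivative of the risk at $y=0$ is $-2H(\theta)(\sigma_1-q)<0$.

**Points that are not eigenvectors.** Here $H(\theta)=0$, so $G'>0$. Then $\Lambda=0$ forces $F'<0$, and thus $H'>0$. The gradients of $\theta$ and $q$ are nonzero and orthogonal, so $(\theta,q)$ extends to a local coordinate system. By (1), the corresponding $2\times2$ block of the Hessian has determinant $-H'(\theta)^2<0$. ∎

### A.3 Proof of Theorem 1

We use two standard results.

- A trajectory of the gradient flow of a real analytic function that stays in a compact subset of its domain converges to a critical point (Łojasiewicz, 1984).
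- Let a $C^1$ map of $\mathbb R^d$ have an everywhere invertible differential. The points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2).

**Convergence.** The case $\mu_0=0$ is trivial. Otherwise (3) gives $\frac d{dt}\|\mu\|^2=-4\theta\Lambda$. By (5), the trajectory stays in a compact subset of $\mathbb R^d\setminus\{0\}$.

Both $\theta F(\theta)$ and $G(\theta)$ are integrals of fixed functions of polynomial growth against the density of $\mathcal N(0,\theta I_L)$. They are therefore analytic on $(0,\infty)$. By (1), $\mathcal R_L$ is analytic away from the origin, and the trajectory converges to a nonzero critical point.

**Assertion 1.** The time-one map of the flow is smooth, with invertible differential. At a critical point this differential is $\exp(-\nabla^2\mathcal R_L)$. Proposition 3 and the second result above give the claim.

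**Assertion 2.** Suppose that $H$ has a positive zero, and let $\theta_1>2$ be the first one. Then $H'(\theta_1)\le0$, so $F'(\theta_1)\ge G'(\theta_1)>0$. On $\{\theta=\theta_1\}$ we thus have $\Lambda>0$ and, by (4),
$$
\dot\theta=-4\lambda\Lambda\,w^\top\Sigma w<0 .
$$
The trajectory cannot reach this set, which also contains no critical point. Hence $H(\theta_\star)>0$. The same is obviously true if $H$ has no positive zero.

By (3), the limit is an eigenvector, say with eigenvalue $\sigma$. By (4), each coordinate $w_j=u_j^\top w$ is either always zero or never zero, so $\sigma\le\sigma_k$. For the nonzero coordinates,
$$
\frac d{dt}\log|w_j|=2\lambda\sigma_j\Big[\frac{H(\theta)}\theta(\sigma_j-q)-\Lambda\Big]\longrightarrow2\lambda\frac{H(\theta_\star)}{\theta_\star}\sigma_j(\sigma_j-\sigma).
$$
Boundedness of $w_k$ forces $\sigma=\sigma_k$, and (2) follows. ∎

## B Technical results

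This appendix proves Proposition 2. The covariance plays no further role, and we reuse letters freely. We write $\phi,\Phi$ for the standard normal density and distribution function, $\psi$ for the digamma function, and $y_\pm=\max(\pm y,0)$.

By the symmetry $Z\mapsto-Z$, we may take $Z_1=z>0$, with density $2\phi$. Set
$$
n=L-1,\quad\alpha=1/\theta,\quad\beta=1-\alpha,\quad s=\theta z,\quad D_k=Z_k-z,\quad Y_k=sD_k,\quad W_k=e^{Y_k}.
$$
Unless stated otherwise, indices run over $\{2,\dots,L\}$, and $\sum^*$ denotes a sum over distinct indices. Given $z$, the $Y_k$ are independent with law $\mathcal N(-\alpha s^2,s^2)$. With $S=1+\sum_kW_k$, we have $p_1=1/S$ and $p_k=W_k/S$. Finally, let
$$
P=\sum_kp_k=1-p_1,\qquad r_m=\sum_kp_k^m,\qquad M=\sum_kp_kD_k,
$$
so that $F=\mathbb E[M^2]$ and $G=\mathbb E[P^2+r_2]$.

### B.1 Gaussian computations for $\theta\le2$

We start with a reflection identity. For $Y\sim\mathcal N(-\alpha s^2,s^2)$, $W=e^Y$, $A\ge0$ and odd $m$,
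$$
\mathbb E\frac{Y^mW^2}{(1+W+A\sqrt W)^3}=C\int_0^\infty\frac{y^m\sinh((\frac12-\alpha)y)}{(2\cosh\frac y2+A)^3}\,e^{-y^2/(2s^2)}\,dy,\tag{6}
$$
with $C>0$. This quantity has the sign of $\theta-2$.

**Lemma 1.** *$H(\theta)>0$ for $0<\theta\le2$.*

*Proof.* Let $\partial_k=\partial/\partial Y_k$, and let $f$ be a polynomial in the weights. Gaussian integration by parts, conditionally on $z$, gives
$$
\mathbb E[D_jD_kf]=\mathbb E\big[\mathbf 1_{j=k}f+z^2(\theta\partial_j-1)(\theta\partial_k-1)f\big].
$$
The function $\bar f(z)=\mathbb E[f\mid z]$ satisfies $z\bar f'(z)=z^2\sum_k\mathbb E[\theta^2\partial_k^2f-2\theta\partial_kf\mid z]$. Since $\mathbb E[z\bar f']=\mathbb E[(z^2-1)\bar f]$, we also have
$$
\mathbb E f=\mathbb E\Big[z^2\Big(f+\sum_k(2\theta\partial_kf-\theta^2\partial_k^2f)\Big)\Big].
$$
Apply the first identity to $f=p_jp_k$ and the second to $f=P^2$. This yields $H=\theta\,\mathbb E[z^2(2B_1-\theta B_2)]$, where, using $\partial_kp_j=p_j(\mathbf 1_{j=k}-p_k)$,
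$$
\begin{aligned}
B_1&=\sum_k\partial_k(P^2)+\sum_{j,k}\partial_k(p_jp_k)=2p_1P^2+P^2+r_2-2Pr_2,\\
B_2&=\sum_k\partial_k^2(P^2)+\sum_{j,k}\partial_j\partial_k(p_jp_k)\\
&=2p_1(P^2+r_2-3Pr_2)+P^2+3r_2-4Pr_2-6r_3+6r_2^2 .
\end{aligned}
$$
Rearranging,
$$
2B_1-\theta B_2=(2-\theta)(P^2-r_2)(1+2p_1)+6\theta(Pr_3-r_2^2)+\sum_kp_1p_k^2\big[8-2\theta+6\theta(p_k-p_1)\big].
$$
The first term is nonnegative, and so is the second by Cauchy–Schwarz. Since $p_1+p_k\le1$, the last bracket is at least $(8+4\theta)p_1(W_k-W_0)$, where $W_0=(2\theta-2)/(\theta+2)$. This settles the case $\theta\le1$.

Let $1<\theta\le2$, and condition on $z$ and on $A=\sum_{j\ne k}W_j$. The ratio $(1+W)/(1+W+A)$ is nondecreasing in $W$, so
$$
\mathbb E\frac{W^2(W-W_0)}{(1+W+A)^4}\ge\Big(\frac{1+W_0}{1+W_0+A}\Big)^4\,\mathbb E\frac{W^2(W-W_0)}{(1+W)^4}.
$$
Integration by parts and (6) give
$$
\mathbb E\frac{W^2\big((1+\alpha)W-(2-\alpha)\big)}{(1+W)^4}=-\frac1{s^2}\,\mathbb E\frac{YW^2}{(1+W)^3}\ge0 .
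$$
As $\frac{2-\alpha}{1+\alpha}=\frac{2\theta-1}{\theta+1}>W_0$, the right side of the preceding inequality is positive. ∎

### B.2 A tilted law

Fix $z$, and let $Y\sim\mathcal N(-\alpha s^2,s^2)$ and $W=e^Y$. For $v\in\mathbb R$ and $u=e^v$, define
$$
x=\mathbb E[e^{-uW}],\qquad\rho=-\partial_vx=\mathbb E[uWe^{-uW}],\qquad h=\frac\rho x,\qquad\langle f\rangle=\frac{\mathbb E[f(Y)\,uWe^{-uW}]}\rho .
$$
Covariances without a subscript refer to the law $\langle\cdot\rangle$. Put
$$
b=-\langle Y\rangle,\qquad\Delta=-b/s,\qquad\tilde Y=Y+b,\qquad m_2=\langle\tilde Y^2\rangle,
$$
$$
\epsilon=\langle uW\rangle,\qquad\eta=1-\epsilon,\qquad c=\operatorname{Cov}(uW,Y).
$$

**Lemma 2.** *For all $v\in\mathbb R$ and $z>0$:*

- *(a) $\partial_v\log\rho=\eta$, $\ \partial_vb=c$, $\ b=s^2(\alpha-\eta)=s^2(\epsilon-\beta)$, $\ m_2=s^2(1-c)$, and $0<c\le\frac{\epsilon s^2}{1+\epsilon s^2}$.*
- *(b) $\partial_vc\ge0$ and $\langle W\tilde Y^3\rangle\ge0$.*
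- *(c) $s^2h\eta\le c$ and $(1-x)\eta\le\rho$.*
- *(d) $e^{\psi(\epsilon)}\le ue^{-b}\le\epsilon$.*

*Proof.* The tilted law has density $e^{-U}$ with $U'(y)=ue^y+y/s^2-\beta$. For fixed $f$, we have $\partial_v\langle f\rangle=-\operatorname{Cov}(uW,f)$.

(a) The first two identities follow by differentiation. The next two are $\langle U'\rangle=0$ and $\langle U'\tilde Y\rangle=1$. We have $c>0$ because $W$ increases with $Y$. Cauchy–Schwarz gives $1\le m_2\langle U'^2\rangle=m_2\langle U''\rangle=m_2(\epsilon+s^{-2})$, which is the upper bound on $c$.

(b) We first show that convexity of $U'$ forces $\langle\tilde Y^3\rangle\le0$. Let $f$ be the density of $\tilde Y$. The function $\log(f(y)/f(-y))$ is concave on $[0,\infty)$ and vanishes at $0$. Moreover $\int_0^\infty y(f(y)-f(-y))\,dy=0$. Hence $f(y)-f(-y)$ is nonnegative before some $y_1$ and nonpositive after it, and
$$
\langle\tilde Y^3\rangle=\int_0^\infty y(y^2-y_1^2)(f(y)-f(-y))\,dy\le0 .
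$$
Using $\langle U'\tilde Y^2\rangle=0$, we obtain
$$
s^2\partial_vc=-\partial_vm_2=\operatorname{Cov}(uW,\tilde Y^2)=-\langle\tilde Y^3\rangle/s^2\ge0.\tag{7}
$$
Since $ye^y\ge e^y-1$ and $\langle e^{\tilde Y}\rangle\ge1$, it follows that $\langle e^{\tilde Y}\tilde Y^3\rangle\ge\operatorname{Cov}(e^{\tilde Y},\tilde Y^2)\ge0$.

(c) Let $\nu$ have density proportional to $e^{-U(y)-y}$. By the argument in (b), all exponential tilts of $\nu$ have nonpositive third central moment. The variance is therefore nonincreasing in the tilt, and $m_2\le\operatorname{Var}_\nu Y$. We have $\mathbb E_\nu[uW]=h$, and integration by parts gives $\mathbb E_\nu Y=-s^2(\alpha+h)$. A second integration by parts gives
$$
c\ge1-s^{-2}\operatorname{Var}_\nu Y=\operatorname{Cov}_\nu(uW,Y)=h(\langle Y\rangle-\mathbb E_\nu Y)=s^2h(\eta+h).
$$
Next, $\log\rho$ is concave in $v$ by (a). If $\eta>0$, then $1-x=\int_{-\infty}^v\rho\le\rho/\eta$.

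(d) The upper bound is Jensen's inequality. For the lower bound, compare the tilted law of $\xi=\log(uW)$ with the law of the logarithm of a Gamma variable of shape $\epsilon$ and scale one. Under both laws $e^\xi$ has mean $\epsilon$. The logarithm of the ratio of their densities is a strictly concave quadratic, so the first density exceeds the second exactly on a bounded interval.

Choose $a_0,a_1$ so that $\xi-a_0-a_1e^\xi$ vanishes at both endpoints of this interval. This function has the same sign as the difference of the densities. Integrating their product gives $v-b=\langle\xi\rangle\ge\psi(\epsilon)$. ∎

Recall the classical bounds $\psi(y)>\log y-\frac1{2y}-\frac1{12y^2}$ and $e^{\psi(y)}>y-\frac12$ for $y>0$. When $\theta\ge2$ we have $\beta\ge\frac12$, and Lemma 2(a,d) implies
$$
b\le0\ \Longrightarrow\ u\le\beta,\qquad\quad
b\ge0\ \Longrightarrow\ ue^{-b}\ge\max\Big\{e^{\psi(1/2)},\ \beta e^{-2/(3\beta)},\ \epsilon-\tfrac12\Big\}.\tag{8}
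$$

### B.3 Integral representations

For a function $f(v,z)$, let
$$
\mathbb M[f]=2n(n-1)\int_0^\infty\phi(z)\int_{\mathbb R}x^{n-2}\rho^2e^{-u}f\,dv\,dz .
$$
This functional vanishes when $L=2$. The identity $(m-1)!\,S^{-m}=\int_{\mathbb R} u^me^{-uS}\,dv$ and conditional independence give
$$
\begin{aligned}
\mathbb E\sum\nolimits^*p_jp_k\,f(Y_j,Y_k)&=\mathbb M[\langle f\rangle],\\
2\,\mathbb E\sum\nolimits^*p_1p_jp_k\,f(Y_j,Y_k)&=\mathbb M[u\langle f\rangle],\\
2\,\mathbb E\sum\nolimits^*p_ip_jp_k\,f(Y_i,Y_j,Y_k)&=\mathbb M[(n-2)h\langle f\rangle].
\end{aligned}\tag{9}
$$
Here $f$ may also depend on $z$, and its arguments are independent under $\langle\cdot\rangle$. Terms containing $p_j^2p_k=p_1p_jp_kW_j$ are covered by the second line. Integration by parts in $v$ gives
$$
\mathbb M[(n-2)h\chi]=\mathbb M[\partial_v\chi+(2\eta-u)\chi].\tag{10}
$$
We apply (10) only to locally Lipschitz functions $\chi$ of polynomial growth in $v$. The boundary terms vanish because $\rho=O(e^v)$ at $-\infty$ and because of the factor $e^{-u}$ at $+\infty$. All resulting terms are absolutely integrable: by Jensen's and Hölder's inequalities and (9), they are bounded by Gaussian moments of $z$ and the $D_k$.

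Define
$$
J_1=\mathbb E\sum_kp_1p_k^2Y_k,\qquad J_2=\mathbb E\sum_kp_1p_k^2D_k^2>0,\qquad J_3=\mathbb E\sum_kp_1p_k^2Y_kD_k^2 .
$$

**Lemma 3.** *For every $\theta>0$,*
$$
\theta G'=4J_1+\mathbb M[c-ub],\tag{11}
$$
$$
\theta F'=2J_3+\mathbb M\big[s^{-2}u\langle W\tilde Y^3\rangle-2b(1-c)-ub\Delta^2\big],\tag{12}
$$
$$
H+\theta G'=2\theta J_2+\mathbb M\big[\theta(1-c+u\Delta^2)+b\big].\tag{13}
$$
*If $\theta\ge2$, then $J_1$ and $J_3$ are nonnegative, even conditionally on $z$.*

*Proof.* For $1\le k\le L$ we have $\theta\partial_\theta p_k=p_k(Y_k-sM)$, with $Y_1=0$. Put $g=p-e_1$. Then
$$
\theta\partial_\theta\|g\|^2=4\sum_kp_1p_k^2Y_k+\sum\nolimits^*p_1p_jp_k\big[2Y_k+(W_j-W_k)(Y_j-Y_k)\big],
$$
and (9) gives (11).

**Proof of (12).** Let $V=\sum_{k=1}^Lp_k(D_k-M)^2$, so that $\theta F'=2\mathbb E[sMV]$. Writing this variance as a sum over pairs,
$$
\begin{aligned}
s^3MV={}&\sum_kp_1p_k^2Y_k^3+\sum\nolimits^*p_1p_jp_k\big[Y_jY_k^2+W_jY_j(Y_j-Y_k)^2\big]\\
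&+\tfrac12\sum\nolimits^*p_ip_jp_kY_i(Y_j-Y_k)^2 .
\end{aligned}
$$
By (9),
$$
\theta F'=2J_3+\mathbb M\Big[s^{-2}\Big(-ub(b^2+m_2)+u\langle WY(\tilde Y^2+m_2)\rangle-(n-2)hbm_2\Big)\Big].
$$
By (7), the middle term equals
$$
u\langle W\tilde Y^3\rangle+cm_2-2\epsilon bm_2+b\,\partial_vm_2 .
$$
By (10), the last term can be replaced by $-cm_2-b\,\partial_vm_2-(2\eta-u)bm_2$. Since $\epsilon+\eta=1$, the three terms add up to $u\langle W\tilde Y^3\rangle-2bm_2-ub^3$. This is (12).

**Proof of (13).** We have $M=g^\top Z$. Gaussian integration by parts on $\mathbb R^L$ gives $F=\mathbb E[M\operatorname{div}g+g^\top\nabla M]$. For $1\le j,k\le L$,
$$
\frac{\partial p_k}{\partial Z_j}=sp_k(\mathbf 1_{j=k}-p_j)+\mathbf 1_{j=1}\,\theta p_k(D_k-M).
$$
Therefore
$$
\operatorname{div}g=s(1-\|p\|^2)-\theta p_1M,\qquad g^\top\nabla M=\|g\|^2+\tfrac12\theta\partial_\theta\|g\|^2-\theta PV,
$$
and
$$
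H+\tfrac12\theta G'=\theta\,\mathbb E[PV+p_1M^2]-\mathbb E[sM(1-\|p\|^2)].
$$
Since $PV+p_1M^2=\frac12\sum^*p_jp_k(D_j-D_k)^2+2p_1M^2$, the first expectation is $2J_2+\mathbb M[1-c+u\Delta^2]$. Since $1-\|p\|^2=2p_1P+\sum^*p_jp_k$, the second is
$$
2J_1+\mathbb M\big[-ub+c-\epsilon b-\tfrac12(n-2)hb\big]=2J_1+\mathbb M\big[\tfrac12(c-ub)-b\big]=\tfrac12\theta G'-\mathbb M[b],
$$
by (10) and (11). This proves (13).

**Signs.** Condition on $z$ and on $A=\sum_{j\ne k}W_j$. For odd $m$, and for either sign of $Y_k$,
$$
p_1p_k^2Y_k^m=\frac{Y_k^mW_k^2}{(1+W_k+A)^3}\ge\frac{Y_k^mW_k^2}{(1+W_k+A\sqrt{W_k})^3}.
$$
We conclude with (6). ∎

When $L=2$ we have $A=0$ and $\mathbb M=0$. By (6), (11) and (12), $F'$ and $G'$ then have the sign of $\theta-2$, as stated in Remark 2.

### B.4 Estimates along level curves

**Lemma 4.** *For $\theta\ge2$,*
$$
\mathbb M[ub\,\mathbf 1_{u>\beta}]\le\mathbb M[1-c],\tag{14}
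$$
$$
\beta\,\mathbb M[b_+\eta_+^2/h]\le2\,\mathbb M[1-c],\tag{15}
$$
$$
\alpha\,\mathbb M[b_-]\le\mathbb M\Big[\Big((1-c)(\tfrac23+b_-)+\tfrac12u\Delta^2b_-\Big)\mathbf 1_{b<0}\Big].\tag{16}
$$

*Proof.* For each $z$, the map $v\mapsto x$ is a decreasing diffeomorphism onto $(0,1)$. Changing variables,
$$
\mathbb M[f]=2n(n-1)\int_0^1x^{n-2}\,\mathbb M_x[f]\,dx,\qquad\mathbb M_x[f]=\int_0^\infty\phi\,\rho\,e^{-u}f\,dz,
$$
where the last integral is taken along the curve on which $x$ is constant. The functional $\mathbb M_x$ does not depend on $L$. We fix $x$ and prove the three inequalities for $\mathbb M_x$.

**Motion along a curve.** Let $\mathcal D=z\,d/dz$ along the curve. Writing $Y=s(Z_2-z)$ gives $z\partial_zY=Y-\theta z^2$, so $z\partial_zx=\rho(b+\theta z^2)$. Differentiating in $v$,
$$
z\partial_z\log\rho=-\eta(b+\theta z^2)-c.\tag{17}
$$
These identities and one more differentiation in $v$ yield
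$$
\mathcal Dv=b+\theta z^2=s^2(2\alpha-\eta),\qquad\mathcal D\rho=-c\rho,\qquad\mathcal D\eta=-c\eta-\partial_vc\le-c\eta.\tag{18}
$$
In particular, $\rho$ decreases and $d(z\rho)=\rho(1-c)\,dz$. As $z\to0$, both $u$ and $\epsilon$ tend to $\ell=\log(1/x)$, and $\rho\to x\ell\le1-x$.

By (18), $\eta$ crosses each positive level at most once, and downward. Also $(1-x)\eta\le\rho\le\phi(0)/s$, because the density of $Y$ is at most $\phi(0)/s$. Hence there is $z_*\in[0,\infty)$ with $b<0$ on $(0,z_*)$ and $b>0$ on $(z_*,\infty)$.

The function $\max(u,\kappa)$ is nondecreasing for $\kappa=\ell$, since $\mathcal Dv$ can only change sign from negative to positive. It is also nondecreasing for $\kappa=\beta$, since $u>\beta$ implies $b>0$ by (8). In both cases, integration by parts gives
$$
\mathbb M_x[1-c]\ge\int_0^\infty\phi\,e^{-\max(u,\kappa)}\,d(z\rho)=\int_0^\infty\phi\,\rho\,e^{-\max(u,\kappa)}\big(z^2+u\,(\mathcal Dv)\,\mathbf 1_{u>\kappa}\big)\,dz .
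$$
Taking $\kappa=\beta$ proves (14). Taking $\kappa=\ell$ gives
$$
\mathbb M_x[1-c]\ge x\,\mathbb M_x[z^2].\tag{19}
$$

**Proof of (15) when $1-x\ge\beta/8$.** Lemma 2(a,c) gives $b_+\eta_+\le s^2\alpha^2/4=z^2/4$ and $\eta_+/h\le x/(1-x)$. The claim follows from (19).

**Proof of (15) when $1-x<\beta/8$.** Now $\ell\le(1-x)/x<\beta/7$, so $z_*>0$. A star denotes a value at $z_*$, where $b=0$ and $\epsilon=\beta$. By (8), the ratio $\omega=u_*/\beta$ lies in $[e^{-4/3},1]$. Thus $u_*>\ell$, and $u\le u_*$ on $(0,z_*]$. We claim that
$$
\rho_*\ge\frac{\beta\,\omega^\alpha\,e^{-\beta-z_*^2/2}}{\sqrt{1+\beta s_*^2}}.\tag{20}
$$
To see this, note that $b(\cdot,z)$ has a unique zero for each $z$, by (8) and $\partial_vb>0$. Let $Q(z)$ be the value of $\log\rho-\alpha v+z^2/2$ at this zero. There $\eta=\alpha$, so the derivative of this expression in $v$ vanishes. By (17) and Lemma 2(a),
$$
zQ'(z)=-c\ge-\frac{\beta s^2}{1+\beta s^2}.
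$$
As $z\to0$, the zero satisfies $u\to\beta$, so $Q(z)\to\beta\log\beta-\beta$. Integration gives (20).

Next we show that $s_*^2>3$. Otherwise, (20) and the bounds $\alpha\le\frac12$ and $\sqrt{4-3\alpha}\le2e^{-3\alpha/8}$ would give
$$
\frac\beta{\rho_*}\le e^{4\alpha/3+\beta+3\alpha^2/2}\sqrt{4-3\alpha}\le2e^{1+17\alpha/24}\le2e^{65/48}<8 .
$$
This contradicts $\rho_*\le1-x<\beta/8$.

Consequently $z_*>\sqrt3\,\alpha$, and $e^{-y^2/2}\ge1-y^2/2$ gives $\int_0^{z_*}\phi\ge\frac78\sqrt3\,\alpha\,\phi(0)$. Since $\rho$ and $\phi$ decrease, integration by parts gives $\int_0^{z_*}\phi\,d(z\rho)\ge\rho_*\int_0^{z_*}\phi$. Using (20) and $7\sqrt3/4>3.03$, we obtain
$$
2\,\mathbb M_x[1-c]\ge2e^{-u_*}\rho_*\int_0^{z_*}\phi\ \ge\ 3.03\,\alpha\beta\,\frac{\phi(z_*)}{s_*}\,\frac{\omega^\alpha e^{-\beta(1+\omega)}}{\sqrt{4/3-\alpha}}.
$$

For $z>z_*$ we have $\eta_+\le\alpha$ and $dv/dz\ge s\ge s_*$. By (8), we also have $b\le\log(u/u_0)$ with $u_0=e^{\psi(1/2)}$. Therefore
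$$
\beta\,\mathbb M_x[b_+\eta_+^2/h]=\beta x\int_{z_*}^\infty\phi\,e^{-u}b\,\eta_+^2\,dz\le\alpha^2\beta\,\frac{\phi(z_*)}{s_*}\int_{u_0}^\infty\log\Big(\frac u{u_0}\Big)e^{-u}\frac{du}u .
$$
Integrating by parts, the last integral is at most
$$
\frac12\int_0^\infty\log^2\Big(\frac u{u_0}\Big)e^{-u}\,du=\frac12\Big((2\log2)^2+\frac{\pi^2}6\Big)<1.79 .
$$
It remains to check that
$$
1.79\,\alpha\sqrt{4/3-\alpha}\le3.03\,\omega^\alpha e^{-\beta(1+\omega)}.
$$
The right side is log-concave in $\omega$, so the two endpoints suffice.

- At $\omega=1$, the right side is at least $3e^{2\alpha-2}\ge6\alpha/e>2.2\,\alpha$. The left side is less than $2.1\,\alpha$.
- At $\omega=e^{-4/3}$, we have $\frac43\alpha+(1+e^{-4/3})\beta\le1.3$, so the right side is at least $3.03\,e^{-1.3}>0.82$. The left side increases on $(0,\frac12]$ and is at most $0.895\sqrt{5/6}<0.82$.

**Proof of (16).** Put $\zeta=s\eta=z+\Delta$. On $(0,z_*)$ we have $\Delta>0$, $\alpha b_-=z\Delta$ and $\zeta\Delta\le b_-$. By (18), $\mathcal D\zeta\le(1-c)\zeta$ and $-\mathcal Dv\le b_-$. Let
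$$
\Gamma=\int_z^\zeta\phi(y)(\zeta-y)\,dy\le\tfrac12\phi(z)\Delta^2 .
$$
The function $z\rho e^{-u}\Gamma$ vanishes at $0$ and at $z_*$. Integrating its derivative along the curve gives
$$
\alpha\,\mathbb M_x[b_-]\le\int_0^{z_*}\rho e^{-u}\Big[(1-c)\Big(\Gamma+\zeta\int_z^\zeta\phi\Big)+ub_-\Gamma\Big]dz .
$$
Moreover,
$$
\frac{\Gamma+\zeta\int_z^\zeta\phi}{\phi(z)}=\int_0^\Delta e^{-zy-y^2/2}(z+2\Delta-y)\,dy\le\zeta\Delta+j(\Delta),
$$
where
$$
j(\Delta)=1-e^{-\Delta^2/2}-2\int_0^\Delta(\Delta-y)(1-e^{-y^2/2})\,dy .
$$
It suffices to prove $j\le\frac23$. On $[0,\sqrt2]$ we have $j\le1-1/e<\frac23$. The derivative
$$
j'(\Delta)=\Delta e^{-\Delta^2/2}-2\int_0^\Delta(1-e^{-y^2/2})\,dy
$$
decreases for $\Delta\ge1$. From $1-e^{-y^2/2}\ge y^2/2-y^4/8$ we get $j'(\sqrt2)\le\sqrt2\,(1/e-7/15)<0$. So $j$ decreases beyond $\sqrt2$. ∎

### B.5 Two differential inequalities

**Lemma 5.** *Let $\theta\ge2$ and $K=1+(n-2)\beta>0$. Then*
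$$
K\theta G'+2G'+\frac2\theta H>0,\tag{21}
$$
$$
\theta F'+2G'+\frac2\theta H>0.\tag{22}
$$

*Proof.* For $n=1$ both inequalities follow from Lemma 3, since $\mathbb M=0$. Let $n\ge2$.

**Proof of (21).** Applying (10) to $\chi=b_-$ and to $\chi=b_+$ gives
$$
\begin{aligned}
N_-&:=\mathbb M[(c-ub)\mathbf 1_{b<0}]=\mathbb M[(2\eta-(n-2)h)\,b_-],\\
N_+&:=\mathbb M[(ub-c)\mathbf 1_{b>0}]=\mathbb M[(2\eta-(n-2)h)\,b_+].
\end{aligned}
$$
By (11), $\theta G'=4J_1+N_--N_+$.

On $\{b<0\}$ we have $\alpha<\eta<1$. Lemma 2(c) then gives
$$
hb_-=s^2h(\eta-\alpha)\le\beta s^2h\eta\le\beta c\le\beta(c-ub).
$$
Hence $N_-\ge2\alpha\mathbb M[b_-]-(n-2)\beta N_-$, that is, $KN_-\ge2\alpha\mathbb M[b_-]$.

On $\{b>0\}$ we have $\eta<\alpha$. Also $m(2\eta-mh)\le\eta_+^2/h$ for all $m\ge0$. With (15), this yields
$$
N_+\le2\alpha\mathbb M[b_+],\qquad\beta(n-2)N_+\le2\mathbb M[1-c].\tag{23}
$$
Combining these bounds with $J_1\ge0$ and (13),
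$$
K\theta G'\ge-2\alpha\,\mathbb M[b+\theta(1-c)]>-2\alpha(H+\theta G').
$$

**Proof of (22).** By Lemma 3 and Lemma 2(b), the left side of (22) is greater than $2\mathbb M[\mathcal I]$, where
$$
\mathcal I=(1-c)(1-b)+u\Delta^2(1-b/2)+\alpha b .
$$
We show that $\mathbb M[\mathcal I]\ge0$.

First take $\chi=\Delta^2(b/2-1)_+\ge0$. By (10), $\mathbb M[u\chi]\le\mathbb M[\partial_v\chi+2\eta\chi]$. On $\{b>2\}$ we have $c\le1$ and $2\eta\le1$, and (8) gives $\Delta^2=b(\epsilon-\beta)\le ube^{-b}$. On this set,
$$
\partial_v\chi+2\eta\chi\le\Delta^2\Big(\frac12+\frac b2-\frac2b\Big)\le\Delta^2\Big(b-\frac32\Big)\le\Delta^2e^{b-5/2}\le\frac{ub}{12}.
$$
Therefore
$$
\mathbb M[u\Delta^2(b/2-1)_+]\le\tfrac1{12}\mathbb M[ub\,\mathbf 1_{b>2}].\tag{24}
$$

Now split off the term $\frac13(1-c)$ from $\mathcal I$, and bound its integral below by (14). By (16), the remainder has nonnegative integral over $\{b<0\}$. On $\{b\ge0\}$ we use (24). This gives $\mathbb M[\mathcal I]\ge\mathbb M[\mathcal J\mathbf 1_{b\ge0}]$, where
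$$
\mathcal J=(1-c)(\tfrac23-b)+\alpha b+\tfrac13ub\,\mathbf 1_{u>\beta}-\tfrac1{12}ub\,\mathbf 1_{b>2}.
$$

We check that $\mathcal J\ge0$ on $\{b\ge0\}$. This is clear for $b\le\frac23$. For $b>\frac23$, put $y=b-\frac2{3\beta}$. The first two terms add up to at least $-\beta y$. If $y\le0$, then $b\le\frac43$ and we are done. If $y>0$, then $u\ge\beta e^y>\beta$ by (8), and there are two cases.

- If $b\le2$, the last two terms add up to at least $\frac\beta3(\frac23+y)(1+y)\ge\beta y$.
- If $b>2$, they add up to at least $\frac\beta2e^y\ge\beta y$. ∎

### B.6 Proof of Proposition 2

Assertion 1 is Lemma 1.

If $H(\theta)\le0$, then $\theta>2$. Inequality (21) gives $G'>0$. Inequality (22) then gives $F'+G'\ge F'+\frac2\theta G'>0$. This is assertion 2.

For assertion 3, we first show that $\theta^2G'\to\infty$. By Jensen's inequality, (9) and $p_j\le e^{Y_j}$,
$$
\mathbb M[b_+]\le\mathbb E\sum\nolimits^*p_jp_k(Y_j)_-\le n/e .
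$$
Since $N_-\ge0$, (11) and (23) give $\theta^2G'\ge4\theta J_1-2n/e$ for $\theta\ge2$. For $n=1$ this follows from (11) alone. With $A=\sum_{j\ge3}W_j$, we have
$$
\theta J_1=2n\int_0^\infty\frac{\phi(z)}z\,\mathbb E\Big[\int_{\mathbb R}\frac{ye^{2y}}{(1+A+e^y)^3}\,\phi\Big(z+\frac ys\Big)dy\ \Big|\ z\Big]dz .
$$
The conditional expectation is nonnegative by Lemma 3.

Fix $z>0$ and let $\theta\to\infty$. Then $A\to0$ on an event of probability $\Phi(z)^{n-1}$, and $A\to\infty$ almost surely outside it. Since $\int_{\mathbb R} ye^{2y}(1+e^y)^{-3}\,dy=\frac12$, dominated convergence shows that the conditional expectation tends to $\frac12\phi(z)\Phi(z)^{n-1}$. The function $\phi(z)^2\Phi(z)^{n-1}/z$ is not integrable at $0$. By Fatou's lemma, $\theta J_1\to\infty$, and hence $\theta^2G'\to\infty$.

Finally, $H\le G\le2$, so (22) yields
$$
\theta^2(F'+aG')>\Big(a-\frac2\theta\Big)\theta^2G'-4\longrightarrow\infty .
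$$
This proves assertion 3. ∎
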